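# Dimension-Free Zero-Flow Certificates under Bounded Posterior Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-flow criterion compares two distributions on $\mathbb R^d$ through the midpoint velocity of the rectified flow between them. Its theory concerns a velocity that is exactly zero, whereas training only makes the loss per coordinate small. We study what a small population loss certifies, with constants independent of $d$.

First, we prove a *zero-flow log-Sobolev inequality*. Let one distribution be strongly log-concave and the other arbitrary with finite second moment. The loss then bounds their KL divergence after Gaussian smoothing of sufficiently large variance, up to an error per coordinate that is exponentially small in that variance.

Second, we certify *every measurable encoder* $f$, provided the data conditionals $p_{X|Y}$ satisfy a uniform Lipschitz-score condition, as smooth strongly log-concave laws do. A loss of $e^{-L}$ per coordinate, evaluated on pairs with equal codes, implies $I(X;Y\mid f(Y))\le Cd(\log L/L)^2$. This is optimal up to the powers of $\log L$. A qualitative Wasserstein version needs only bounded posterior covariance and allows discrete targets.

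Third, the pairing is essential. On independent pairs, as originally proposed, the criterion can be $e^{-\Omega(d)}$ while the encoder loses $\Omega(d)$ nats.

## 1. Introduction

Flow matching and rectified flow learn a velocity field by regression along line segments between samples (Lipman et al., 2023; Liu et al., 2023). Besides generating data, this field can compare distributions. Wang et al. (2026a) showed that, for independent endpoints with non-vanishing characteristic functions, the midpoint velocity vanishes exactly when the endpoint laws agree. They applied this *zero-flow criterion* to $p_{X|Y}$ and $p_{X|f(Y)}$ in order to learn sufficient encoders $f$.

Several works have developed the idea. Shlenskii et al. (2026) proved identifiability under sub-exponential tails and trained one-step generators. Wang et al. (2026c) gave a discrete analogue. Wang et al. (2026b) bounded $W_1^2$ by a symmetrized flux integrated over *all* times. That bound follows the continuity equation to the endpoints, so it does not apply to the midpoint alone.

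For representation learning, the central question is quantitative. *If the zero-flow loss per coordinate is small, is the encoder nearly sufficient?* There are two obstacles. The target may be an image, so constants that grow with its dimension are of little use. Moreover, $p_{X|f(Y)}$ is a mixture chosen by the encoder. It can have many well-separated modes even when every $p_{X|Y=y}$ is Gaussian, so we cannot assume that both endpoints are regular.

We address both obstacles with an inequality that requires regularity of only one endpoint. Our contributions are as follows.

- For a strongly log-concave $p$ and any $q$ with finite second moment, we show that zero flow replaces the log-Sobolev constant at noise variance $s$, which is of order $s$, by one that does not grow with $s$ (Theorems 3.1 and 3.2).
- For conditionals with Lipschitz scores in the sense of (4), we bound the information lost by an arbitrary encoder, at a nearly optimal rate (Theorem 4.1 and Proposition 5.1).
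- For a standard Gaussian reference and an unrestricted second law, we locate the exact noise level below which certification fails (Proposition 5.2).
- Wang et al. (2026a) ask for a justification of their choice of evaluation points. We show that this choice admits no dimension-free certificate, even for smooth strongly log-concave conditionals (Proposition 5.3).

## 2. Background

All laws have finite second moments. We write $p_s=p*\mathcal N(0,sI)$, and $G$ denotes an independent standard Gaussian vector. The relative Fisher information is $\mathrm{FI}(q\|p)=\mathbb E_q\|\nabla\log(q/p)\|^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.1. The Zero-flow Loss

For independent $X\sim p$ and $X'\sim q$, define
$$
\mathbf v_{0.5}(\mathbf z)=\mathbb E\Big[X'-X\,\Big|\,\tfrac{X+X'}2=\mathbf z\Big],\qquad
\mathcal Z(p,q)=\mathbb E\big\|\mathbf v_{0.5}\big(\tfrac{X+X'}2\big)\big\|^2 .
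$$
We abbreviate the random vector inside the norm to $\mathbf v$. The loss is symmetric, is additive over products, and vanishes when $p=q$. Since $G'-G$ is independent of $(X,X',G+G')$, Jensen's inequality gives
$$
\mathcal Z(p_s,q_s)\le \mathcal Z(p,q). \tag{1}
$$

### 2.2. Log-concavity and Posterior Covariance

We write $p\in\mathrm{SLC}(K)$ if $p$ has a density $e^{-V}$ with $V(x)-\|x\|^2/(2K)$ convex, where $V$ may take the value $+\infty$. We use the following standard facts (Bakry et al., 2014; Saumard & Wellner, 2014).

Marginals preserve $\mathrm{SLC}(K)$, and convolution adds the parameters $K$. If $p\in\mathrm{SLC}(K)$, then $\mathrm{Cov}(p)\preceq KI$, and a 1-Lipschitz function exceeds its mean by $r$ with probability at most $e^{-r^2/(2K)}$. The Talagrand and log-Sobolev inequalities give, for every $q$,
$$
\|\mathbb E_qX-\mathbb E_pX\|^2\le W_2^2(p,q)\le 2K\,\mathrm{KL}(q\|p)\le K^2\,\mathrm{FI}(q\|p). \tag{2}
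$$

For $t>0$ and $\theta\in\mathbb R^d$, let
$$
\Lambda_p(t,\theta)=\log\mathbb E_p e^{\theta\cdot X-t\|X\|^2/2},\qquad m_p=\nabla_\theta\Lambda_p,\qquad A_p=\nabla^2_\theta\Lambda_p .
$$
Then $m_p$ and $A_p$ are the posterior mean and covariance of $X$ given $tX+\sqrt t\,G=\theta$. Tweedie's formulas read
$$
x+s\nabla\log p_s(x)=m_p(1/s,x/s),\qquad -\nabla^2\log p_s(x)=\frac Is-\frac{A_p(1/s,x/s)}{s^2}. \tag{3}
$$

We say that $p$ has **bounded posterior covariance**, written $p\in\mathcal C(K)$, if $A_p\preceq KI$ everywhere. By (3), this implies $p_{2K}\in\mathrm{SLC}(4K)$. The class contains $\mathrm{SLC}(K)$ and all products of laws supported in balls of radius $\sqrt K$. High-temperature Ising models satisfy the condition with $K$ independent of $d$ (Bauerschmidt & Bodineau, 2019).

We say that $p$ has **Lipschitz scores**, written $p\in\mathcal S(\kappa)$, if
$$
\Big\|A_p(t,\theta)-\frac{I}{1+t}\Big\|\le\frac{\kappa}{(1+t)^2}\qquad\text{for all }t,\theta. \tag{4}
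$$
Equivalently, at time $r$ of the Ornstein–Uhlenbeck flow, the score relative to $\mathcal N(0,I)$ is $\kappa e^{-2r}$-Lipschitz. Clearly $\mathcal S(\kappa)\subset\mathcal C(1+\kappa)$. There are two basic examples.

- If $\kappa^{-1}I\preceq\nabla^2V\preceq\kappa I$, then $p\in\mathcal S(\kappa)$. Indeed, the Cramér–Rao and Brascamp–Lieb inequalities give $(t+\kappa)^{-1}I\preceq A_p\preceq(t+\kappa^{-1})^{-1}I$.
- If $p\in\mathcal C(K)$ and $a>0$, then $p_a\in\mathcal S(\kappa)$ with $\kappa$ depending only on $K$ and $a$. Indeed, (3) gives $A_{p_a}(t,\theta)=\frac{a}{1+at}I+(1+at)^{-2}A_p\big(\frac t{1+at},\frac\theta{1+at}\big)$. Such laws need not be log-concave.

Finally, for $p\in\mathcal C(K)$ and any $q$, convexity of KL and de Bruijn's identity give
$$
\mathrm{KL}(q_s\|p_s)\le\frac{W_2^2(p,q)}{2s},\qquad \frac{\mathrm d}{\mathrm ds}\mathrm{KL}(q_s\|p_s)=-\frac12\mathrm{FI}(q_s\|p_s). \tag{5}
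$$

### 2.3. Recovering a Law from Its Smoothing

Our argument first compares the laws at high noise and then removes the noise. The second step uses the log-convexity method of Agmon & Nirenberg (1967) along stochastic localization (Eldan, 2013). Klartag & Putterman (2023) proved the corresponding Rayleigh-quotient monotonicity for a single log-concave law. The closest recent work, arXiv:2612.27425, uses the heat flow to bound distances between two regular laws whose low-order moments nearly agree. We do not claim this general strategy as new.

The new ingredient is the first step, which permits an irregular law. Its proof combines the zero-flow symmetry with a conditional log-Sobolev argument in the spirit of Grunewald et al. (2009).

## 3. Zero-flow Inequalities

### 3.1. One Arbitrary Endpoint

For $p\in\mathrm{SLC}(K)$, the log-Sobolev inequality gives $\mathrm{KL}(q_s\|p_s)\le\frac{s+K}2\mathrm{FI}(q_s\|p_s)$. Its constant must grow with $s$. Our main inequality shows that the zero-flow loss accounts for all of this growth.

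**Theorem 3.1 (Zero-flow Log-Sobolev Inequality).** *Let $p\in\mathrm{SLC}(K)$, and let $q$ be any law with finite second moment. For every $s\ge2K$,*
$$
\mathrm{KL}(q_s\|p_s)\le 5K\,\mathrm{FI}(q_s\|p_s)+\frac2s\,\mathcal Z(p,q).
$$

Appendix B.1 gives the proof. The idea is to treat the endpoint $X$ as extra noise added to $X'$. The loss relates the score of the noisy sum to the posterior mean of $X$, and log-concavity controls that posterior.

By (5), Theorem 3.1 is a differential inequality, and it forces exponential decay along the heat flow.

**Theorem 3.2 (One-sided Certificate).** *Let $q$ be any law with finite second moment.*

*(i) If $p\in\mathrm{SLC}(K)$ and $s\ge4K$, then*
$$
s\,\mathrm{KL}(q_s\|p_s)\le 5\,\mathcal Z(p,q)+4Kd\,e^{-s/(20K)} .
$$

*(ii) If $p\in\mathcal C(K)$ and $s\ge18K$, then*
$$
W_2^2(p_s,q_s)\le 13\,\mathcal Z(p,q)+42Kd\,e^{-s/(80K)} .
$$

See Appendix B.2. In particular, $q$ may be the output law of any generator with finite second moment.

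Matching a fixed number $m\ge2$ of moments cannot give such a bound. Take $p=\mathcal N(0,I)$. By Tchakaloff's theorem (Bayer & Teichmann, 2006), some $q$ with at most $(d+1)^m$ atoms has the same moments up to degree $m$. Comparing entropies gives
$$
\mathrm{KL}(q_s\|p_s)\ge\tfrac d2\log(1+1/s)-m\log(d+1).
$$
For large $d$, this is of order $d/s$ rather than $de^{-cs}$.

### 3.2. Comparison through a Third Distribution

The noise cannot be removed when $q$ is arbitrary (Section 5.2). It can be removed when two regular laws both have small loss against the same $q$.

**Theorem 3.3 (Comparison).** *For every $\kappa$ there is $C=C(\kappa)\ge1$ with the following property. Let $p,\tilde p\in\mathcal S(\kappa)$, let $q$ have finite second moment, and put $z=\mathcal Z(p,q)+\mathcal Z(\tilde p,q)$. For every real $k\ge2$,*
$$
\mathrm{KL}(p\|\tilde p)\le\frac{Cd}{k^2}+k^{Ck}z,\qquad W_2^2(p,\tilde p)\le\frac{Cd}{k^3}+k^{Ck}z .
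$$

Appendices B.3 and B.4 contain the proof. Taking $q=\tilde p$ gives a quantitative form of the original two-sample criterion. The application to encoders uses the freedom to choose $q$.

## 4. Application: Certifying Sufficient Encoders

### 4.1. The Matched Loss

Let $X\in\mathbb R^d$ be square-integrable. Let $Y$ and $f(Y)$ take values in standard Borel spaces, and write
$$
p^y=p_{X|Y=y},\qquad q^y=p_{X|f(Y)=f(y)} .
$$
The conditional field $\mathbf v_{0.5}(\cdot\,;f(y),y)$ of Wang et al. (2026a) is the midpoint velocity between these two laws.

Let $(\tilde X,\tilde Y)$ be a conditionally independent copy of $(X,Y)$ given $f(Y)$. For a discrete encoder, this means pairing examples with the same code. Define the **matched loss**
$$
\mathcal Z(f)=\mathbb E\big\|\mathbf v_{0.5}\big(\tfrac{X+\tilde X}2;f(Y),Y\big)\big\|^2=\mathbb E\,\mathcal Z(p^Y,q^Y).
$$
Also let $J(f)=\mathbb E\,\mathrm{KL}(p^Y\|p^{\tilde Y})$. This measures the disagreement between inputs that the encoder merges.

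**Theorem 4.1 (Approximate Sufficiency).** *Suppose that $p^y\in\mathcal S(\kappa)$ for almost every $y$. There is $C$, depending only on $\kappa$, such that every measurable encoder with $\mathcal Z(f)\le de^{-L}$, where $L\ge3$, satisfies*
$$
I(X;Y\mid f(Y))\le J(f)\le Cd\Big(\frac{\log L}{L}\Big)^2,\qquad
\mathbb E\,W_2^2(p^Y,q^Y)\le Cd\Big(\frac{\log L}{L}\Big)^3 .
$$
*Conversely, if $p^y\in\mathrm{SLC}(K)$ for almost every $y$, then $\mathcal Z(f)\le2K\,J(f)$.*

See Appendix B.5. Nothing is assumed about the regularity of $f$ or of $q^y$. For uniformly smooth, strongly log-concave conditionals, the two directions show that $\mathcal Z(f)/d\to0$ if and only if $J(f)/d\to0$, along any sequence of dimensions and encoders.

The Wasserstein bound also controls downstream regression. For a 1-Lipschitz map $g$, predicting $g(X)$ from $f(Y)$ instead of $Y$ raises the optimal mean squared error by at most $\mathbb E\,W_2^2(p^Y,q^Y)$.

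### 4.2. Nonsmooth and Discrete Targets

By (1), we may smooth the target in the analysis without changing the loss that is evaluated. This covers Gaussians truncated to convex sets, as well as high-temperature Ising models.

**Corollary 4.2.** *For all $K,\varepsilon>0$ there is $\delta>0$, independent of $d$, with the following property. If $p^y\in\mathcal C(K)$ for almost every $y$ and $\mathcal Z(f)\le\delta d$, then $\mathbb E\,W_2^2(p^Y,q^Y)\le\varepsilon d$. If moreover $X\in\{0,1\}^d$, then $I(X;Y\mid f(Y))\le\varepsilon d$.*

The proof is in Appendix B.6.

## 5. What the Criterion Cannot Certify

The three constructions in this section are given in Appendix C.

### 5.1. The Rate Is Nearly Optimal

**Proposition 5.1.** *For every $d$ and $L\ge3$ there is $(X,Y)$, with all $p^y\in\mathcal S(2)$, for which the constant encoder satisfies*
$$
\mathcal Z(f)\le de^{-L},\qquad I(X;Y\mid f(Y))\ge\frac d{800L^2},\qquad \mathbb E\,W_2^2(p^Y,q^Y)\ge\frac d{800L^3}.
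$$

Thus both exponents in Theorem 4.1 are sharp.

### 5.2. A Resolution Threshold

**Proposition 5.2.** *Let $X\sim\mathcal N(0,I)$ and let $f$ be constant.*

*(i) If $s\ge1$, then $I(X+\sqrt s\,G;Y)\le\mathcal Z(f)/4$ for every $Y$.*

*(ii) If $0<s<1$, there is $c>0$ such that, for all large $d$, some $Y$ satisfies $\mathcal Z(f)\le e^{-cd}$ and $I(X+\sqrt s\,G;Y)\ge cd$.*

Part (ii) shows that some smoothing is necessary in Theorem 3.2. It also shows that some assumption on the conditionals is necessary in Theorem 4.1.

### 5.3. A Shortcut for Independent Pairs

Wang et al. (2026a, Section 3.3) evaluate the field using an independent $X^\circ\sim p_X$ in place of $\tilde X$:
$$
\mathcal Z^{\mathrm{ind}}(f)=\mathbb E\big\|\mathbf v_{0.5}\big(\tfrac{X+X^\circ}2;f(Y),Y\big)\big\|^2 .
$$
They describe this choice as a heuristic. When all conditional densities are positive, $\mathcal Z^{\mathrm{ind}}$ and $\mathcal Z$ vanish for the same encoders. Their small values behave very differently.

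**Proposition 5.3.** *There is a universal $c>0$ such that, for all large $d$, some $(X,Y)$ with all $p^y\in\mathcal S(2)\cap\mathrm{SLC}(2)$ and some coordinate projection $f$ satisfy*
$$
\mathcal Z^{\mathrm{ind}}(f)\le8de^{-2d},\qquad I(X;Y\mid f(Y))\ge cd .
$$

The encoder keeps a shared feature of large variance and discards another informative feature. Independent midpoints then fall far from the region where the omission affects the velocity. By Theorem 4.1, the matched loss of this encoder is at least a constant times $d$.

## 6. Limitations

Our results concern the exact population velocity. They do not bound the error of a trained network. Proposition 5.3 concerns the zero-flow criterion itself, and not the joint objective that also contains the rectified flow regression loss.

The constants are dimension-free only when $K$ and $\kappa$ are. This excludes data conditionals whose modes separate as $d$ grows, although the mixtures $q^y$ may have such modes.

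We have not closed the gap of powers of $\log L$ between Theorem 4.1 and Proposition 5.1. We also do not know whether the remainder in Theorem 3.2 can be dropped at a fixed noise level $s=CK$, as it can for an isotropic Gaussian $p$.

## 7. Conclusion and Future Works

Under bounded posterior covariance of the data conditionals, a small matched zero-flow loss per coordinate certifies approximate sufficiency in Wasserstein distance, for every encoder and uniformly in the dimension. With Lipschitz scores, it controls the lost mutual information at a nearly optimal rate. A natural next step is to estimate the matched loss for continuous codes with finite-sample guarantees.

## References

Agmon, S. and Nirenberg, L. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20, 1967.

Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

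Bauerschmidt, R. and Bodineau, T. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 276, 2019.

Bayer, C. and Teichmann, J. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.*, 134, 2006.

Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 59, 2013.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

Grunewald, N., Otto, F., Villani, C., and Westdickenberg, M. G. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45, 2009.

Klartag, B. and Putterman, E. Spectral monotonicity under Gaussian convolution. *Ann. Fac. Sci. Toulouse Math.*, 32, 2023.

*Learning a Distribution Can Be Exponentially Easier Than Learning Its Score*. arXiv:2612.27425, 2026.

Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.

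Liu, X., Gong, C., and Liu, Q. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

Saumard, A. and Wellner, J. A. Log-concavity and strong log-concavity: A review. *Statistics Surveys*, 8, 2014.

Shlenskii, D., Gushchin, N., Novitskiy, L., Dylov, D. V., and Korotin, A. Midpoint generative models. arXiv:2605.29920, 2026.

Wang, Y., Wang, L., Liu, S., and Suzuki, T. Zero-flow encoders. arXiv:2602.00797, 2026a.

Wang, Y., Wang, L., Liu, S., and Suzuki, T. Zero-flow two-sample tests. arXiv:2607.21542, 2026b.

Wang, L., Wang, Y., Liu, S., and Suzuki, T. Zero flux: Flow-based comparison of high-dimensional discrete distributions. arXiv:2610.01472, 2026c.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 21, 1975.

## A. An Illustrative Example: A Gaussian Endpoint

Let $p=\mathcal N(0,I)$ and $S=X+X'$. Then $S\sim q_1$ and $\mathbb E[X\mid S]=-\nabla\log q_1(S)$. Since $p_1=\mathcal N(0,2I)$,
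$$
\mathbf v=S-2\,\mathbb E[X\mid S]=2\nabla\log\frac{q_1}{p_1}(S). \tag{6}
$$
By (2) and data processing, for every $s\ge1$,
$$
\mathcal Z(p,q)=4\,\mathrm{FI}(q_1\|p_1)\ge4\,\mathrm{KL}(q_s\|p_s). \tag{7}
$$
For non-Gaussian $p$, the velocity is generally not a relative score. Identity (10) below replaces (6).

## B. Proofs

### B.1. Proof of Theorem 3.1

Consider two models for independent $X,X',G$, both with $X\sim p$. Under $\mathbb Q$ we have $X'\sim q$, and under $\mathbb P$ we have $X'\sim p$. Set
$$
O=X+X'+\sqrt s\,G .
$$
Its densities in the two models are $\rho_q=q_s*p$ and $\rho_p=p_s*p$.

**Step 1: the information lost by adding $X$.** The pair $(X,O)$ is in bijection with the independent pair $(X,X'+\sqrt s\,G)$. The chain rule therefore gives
$$
\mathrm{KL}(q_s\|p_s)=\mathrm{KL}(\rho_q\|\rho_p)+\Delta,\qquad \Delta:=\mathbb E_{\mathbb Q}\,\mathrm{KL}(\mathbb Q_{X|O}\|\mathbb P_{X|O}). \tag{8}
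$$
All terms are finite by (5).

For every $o$, the law $\mathbb P_{X|O=o}$ has density proportional to $p(x)p_s(o-x)$, so it belongs to $\mathrm{SLC}(K)$. The density of $\mathbb Q_{X|O=o}$ with respect to it is proportional to $(q_s/p_s)(o-x)$. Put
$$
\mathbf b(o)=\mathbb E_{\mathbb Q}[X\mid O=o]-\mathbb E_{\mathbb P}[X\mid O=o].
$$
Apply (2) conditionally and average. Since $O-X\sim q_s$ under $\mathbb Q$,
$$
\mathbb E_{\mathbb Q}\|\mathbf b(O)\|^2\le2K\Delta\le K^2\,\mathrm{FI}(q_s\|p_s). \tag{9}
$$

**Step 2: the score of the sum.** Write $X+X'=2X+(X'-X)$. Tweedie's formula gives
$$
o+s\nabla\log\rho_q(o)=2\,\mathbb E_{\mathbb Q}[X\mid O=o]+\mathbb E_{\mathbb Q}[\mathbf v\mid O=o].
$$
The same identity holds under $\mathbb P$, where the last term vanishes by exchangeability. Subtracting,
$$
s\nabla\log\frac{\rho_q}{\rho_p}(o)=2\,\mathbf b(o)+\mathbb E_{\mathbb Q}[\mathbf v\mid O=o]. \tag{10}
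$$
By (9) and Jensen's inequality,
$$
s^2\,\mathrm{FI}(\rho_q\|\rho_p)\le8K^2\,\mathrm{FI}(q_s\|p_s)+2\,\mathcal Z(p,q).
$$

**Step 3: combining the bounds.** We have $\rho_p\in\mathrm{SLC}(s+2K)$ and $s+2K\le2s$. Hence (2) gives
$$
\mathrm{KL}(\rho_q\|\rho_p)\le s\,\mathrm{FI}(\rho_q\|\rho_p)\le4K\,\mathrm{FI}(q_s\|p_s)+\frac2s\,\mathcal Z(p,q).
$$
Substitute this and $\Delta\le\frac K2\mathrm{FI}(q_s\|p_s)$ into (8). ∎

### B.2. Proof of Theorem 3.2

**(i)** Write $\mathcal Z=\mathcal Z(p,q)$ and $D(r)=\mathrm{KL}(q_r\|p_r)$. For $r\in[s/2,s]$, Theorem 3.1 and (5) give
$$
D(r)\le-10K\,D'(r)+4\mathcal Z/s .
$$
Thus $(D(r)-4\mathcal Z/s)\,e^{r/(10K)}$ is nonincreasing on this interval. Since $D(s/2)\le W_2^2(p,q)/s$,
$$
sD(s)\le4\mathcal Z+e^{-s/(20K)}W_2^2(p,q). \tag{11}
$$

Translate both laws so that $\mathbb EX=0$, and let
$$
M=\mathbb E\|X\|^2+\mathbb E\|X'\|^2=\mathbb E\|X'\pm X\|^2 .
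$$
Then
$$
M-2\,\mathbb E\|X\|^2=\mathbb E\langle X'-X,X'+X\rangle=\mathbb E\langle\mathbf v,X'+X\rangle\le\tfrac12(\mathcal Z+M).
$$
Therefore $W_2^2(p,q)\le M\le4Kd+\mathcal Z$. Inserting this in (11) proves (i).

**(ii)** Under the assumptions of (i), we have $p_s\in\mathrm{SLC}(5s/4)$. So (2) gives
$$
W_2^2(p_s,q_s)\le13\mathcal Z+10Kd\,e^{-s/(20K)}.
$$
Now let $p\in\mathcal C(K)$. Apply this bound to $p_{2K}\in\mathrm{SLC}(4K)$ and $q_{2K}$, with noise variance $s-2K\ge16K$. The claim follows from (1) and $40e^{1/40}<42$. ∎

### B.3. A Frequency Lemma

Fix distinct $p,\tilde p\in\mathcal S(\kappa)$. Put $\epsilon(t)=\kappa/(1+t)^2$, so that $\int_0^\infty\epsilon=\kappa$.

Let $\theta_t=tX+B_t$, where $X\sim p$ and $B$ is an independent Brownian motion. Its density is $\varrho_t(\theta)\propto\exp(\Lambda_p(t,\theta)-\|\theta\|^2/(2t))$. The process has the law of the solution of
$$
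\mathrm d\theta_t=m_p(t,\theta_t)\,\mathrm dt+\mathrm dW_t,\qquad\theta_0=0, \tag{12}
$$
where $W$ is a Brownian motion (see Klartag & Putterman, 2023). Hence $\frac{\mathrm d}{\mathrm dt}\mathbb E\,g(t,\theta_t)=\mathbb E\,\mathcal Gg(t,\theta_t)$, where
$$
\mathcal G=\partial_t+\tfrac12\Delta_\theta+m_p\cdot\nabla .
$$

Define
$$
w=(1+t)(m_p-m_{\tilde p}),\quad H(t)=\mathbb E\|w\|^2,\quad F(t)=\mathbb E\|\nabla w\|_F^2,\quad R(t)=t(1+t)\frac{F(t)}{H(t)},
$$
with functions evaluated at $(t,\theta_t)$. We have $H(t)>0$, since otherwise (3) would give $p_{1/t}=\tilde p_{1/t}$ and hence $p=\tilde p$. By (4),
$$
(1+t)^2F(t)\le4\kappa^2d. \tag{13}
$$
By (3) and (5),
$$
\mathrm{KL}(p_{1/T}\|\tilde p_{1/T})=\frac12\int_0^T\frac{H(t)}{(1+t)^2}\,\mathrm dt. \tag{14}
$$

**Lemma B.1.** *We have $|H'-F|\le2\epsilon H$. Moreover, $R(\tau)\le e^\kappa(R(t)+\kappa)$ whenever $0<\tau\le t$.*

*Proof.* The bound on $A_p$ and $A_{\tilde p}$ makes all centered posteriors uniformly sub-Gaussian. So each spatial derivative of $\Lambda_p$ and $\Lambda_{\tilde p}$ of order at least two is bounded. The posterior means grow at most linearly, and $\varrho_t$ has Gaussian tails. These facts justify the differentiations and integrations by parts below.

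For either law, $\partial_t\Lambda=-\frac12(\Delta_\theta\Lambda+\|\nabla\Lambda\|^2)$. Taking gradients gives $\mathcal Gm_p=0$ and $\mathcal Gm_{\tilde p}=A_{\tilde p}(m_p-m_{\tilde p})$. Consequently
$$
\mathcal Gw=\Gamma w,\qquad \Gamma=\frac I{1+t}-A_{\tilde p},\qquad\|\Gamma\|\le\epsilon .
$$
Thus $H'=F+2\,\mathbb E\langle w,\Gamma w\rangle$, which proves the first claim.

Let $\mathcal L=\Delta_\theta+\nabla\log\varrho_t\cdot\nabla$, acting on each component, and set
$$
a=\sum_i\mathbb E\langle A_p\nabla w_i,\nabla w_i\rangle\le\Big(\frac1{1+t}+\epsilon\Big)F .
$$
Since $\mathcal G\nabla w_i=\nabla(\Gamma w)_i-A_p\nabla w_i$, integration by parts gives
$$
F'=\mathbb E\|\nabla^2w\|_F^2-2a-2\,\mathbb E\langle\Gamma w,\mathcal Lw\rangle .
$$
Since $-\nabla^2\log\varrho_t=I/t-A_p$, the integrated Bochner identity reads
$$
\mathbb E\|\mathcal Lw\|^2=\mathbb E\|\nabla^2w\|_F^2+F/t-a .
$$

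Put $Q=F/H$ and $g=\mathcal Lw+Qw$. From $\mathbb E\langle w,\mathcal Lw\rangle=-F$ we get $\mathbb E\|g\|^2=\mathbb E\|\mathcal Lw\|^2-QF$. Combining these identities and completing the square,
$$
\begin{aligned}
HQ'=F'-QH'&=\mathbb E\|g\|^2-2\,\mathbb E\langle\Gamma w,g\rangle-\frac Ft-a\\
&\ge-\epsilon^2H-\Big(\frac1t+\frac1{1+t}+\epsilon\Big)F .
\end{aligned}
$$
Hence $R'\ge-\epsilon R-t(1+t)\epsilon^2\ge-\epsilon(R+\kappa)$. Integration proves the second claim. ∎

### B.4. Proof of Theorem 3.3

We may assume $p\ne\tilde p$, and we keep the notation of Appendix B.3. The constants $c,C$ depend only on $\kappa$ and may change between lines. Put $t_0=1/(36(1+\kappa))$.

**Step 1: smallness at high noise.** Let $0<T\le t_0$ and $s=1/(2T)$. Theorem 3.2(ii) and the triangle inequality through $q_s$ give
$$
W_2^2(p_s,\tilde p_s)\le C(z+de^{-c/T}).
$$
By (5), $\mathrm{KL}(p_{2s}\|\tilde p_{2s})\le T\,W_2^2(p_s,\tilde p_s)$. By (14), there is therefore $\tau\in[T/2,T]$ with
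$$
H(\tau)\le C(z+de^{-c/T}). \tag{15}
$$

**Step 2: a dichotomy at every noise level.** Fix $t>0$ and first suppose that $R(t)\le k$. By Lemma B.1, $R\le C_1k$ on $(0,t]$, where $C_1=e^\kappa(1+\kappa)$. The same lemma gives $(\log H)'(u)\le R(u)/(u(1+u))+2\epsilon(u)$. Thus, for $\tau\le t$,
$$
H(t)\le e^{2\kappa}\Big(\frac{t(1+\tau)}{\tau(1+t)}\Big)^{C_1k}H(\tau).
$$
Take $T=\min(t,t_0/k^2)$ and choose $\tau$ as in (15). The ratio in parentheses is at most $2$ if $T=t$, and at most $1+2k^2/t_0$ otherwise. It follows that
$$
H(t)\le k^{Ck}(z+de^{-ck^2})\le k^{Ck}z+C'dk^{-3}=:\eta ,
$$
where $C'$ also depends only on $\kappa$.

If instead $R(t)>k$, then $H(t)\le t(1+t)F(t)/k$. In both cases,
$$
H(t)\le\frac{(1+t)^2}{k}F(t)+\eta. \tag{16}
$$
In particular, (13) gives $H\le4\kappa^2d/k+\eta$.

**Step 3: removing the noise.** Use the variable $r=1/(1+t)\in(0,1)$, and let $\bar H=H\exp(2\int_0^t\epsilon)$. Lemma B.1 and (16) give
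$$
-\frac{\mathrm d\bar H}{\mathrm dr}\ge e^{2\int_0^t\epsilon}(1+t)^2F\ge k(\bar H-e^{2\kappa}\eta).
$$
Integrating from $r\downarrow0$ and using the uniform bound on $H$, we obtain
$$
H\le e^{2\kappa}\Big(\eta+\frac{4\kappa^2d}{k}e^{-kr}\Big). \tag{17}
$$
By (14) and lower semicontinuity of KL,
$$
\mathrm{KL}(p\|\tilde p)\le\frac12\int_0^1H\,\mathrm dr\le C(\eta+d/k^2).
$$

For the Wasserstein bound, solve (12) for $p$ and $\tilde p$ with the same Brownian motion. The map $m_{\tilde p}(t,\cdot)$ is $(\frac1{1+t}+\epsilon)$-Lipschitz, so Grönwall's inequality gives
$$
\frac{\|\theta_t-\tilde\theta_t\|}{1+t}\le e^\kappa\int_0^t\frac{\|w(u,\theta_u)\|}{(1+u)^2}\,\mathrm du .
$$
The laws of $\theta_t/t$ and $\tilde\theta_t/t$ are $p_{1/t}$ and $\tilde p_{1/t}$. Take $L^2$ norms and let $t\to\infty$. By (17),
$$
W_2(p,\tilde p)\le e^\kappa\int_0^1\sqrt H\,\mathrm dr\le C\big(\sqrt\eta+\sqrt d\,k^{-3/2}\big).
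$$
Since $k\ge2$, constant factors in front of $z$ can be absorbed into $k^{Ck}$. ∎

### B.5. Proof of Theorem 4.1

Almost surely, $q^Y=q^{\tilde Y}=\mathbb E[p^{\tilde Y}\mid Y]$, and this law has finite second moment. By convexity,
$$
I(X;Y\mid f(Y))=\mathbb E\,\mathrm{KL}(p^Y\|q^Y)\le J(f),\qquad \mathbb E\,W_2^2(p^Y,q^Y)\le\mathbb E\,W_2^2(p^Y,p^{\tilde Y}).
$$

Apply Theorem 3.3 to $(p^Y,p^{\tilde Y},q^Y)$ and average, noting that $\mathbb Ez=2\mathcal Z(f)$. Choose $k=L/(2C\log L)$, with $C$ the constant of that theorem. If $k\ge2$, then $k^{Ck}\le e^{L/2}$, and both bounds follow. Otherwise $L$ is bounded in terms of $\kappa$, and we use $k=2$ and enlarge the constant.

For the converse, take independent $X\sim p$ and $X'\sim\tilde p$, with both laws in $\mathrm{SLC}(K)$. Let $\pi$ and $\pi'$ be the conditional laws of $X$ and $X'$ given their sum. Both lie in $\mathrm{SLC}(K/2)$, and $\mathbf v$ is the difference of their means. Swapping the endpoints preserves the law of the sum. So (2) and the chain rule give
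$$
\mathcal Z(p,\tilde p)\le K\,\mathbb E\,\mathrm{KL}(\pi\|\pi')=K\,\mathrm{KL}(p\otimes\tilde p\,\|\,\tilde p\otimes p)=K\big(\mathrm{KL}(p\|\tilde p)+\mathrm{KL}(\tilde p\|p)\big).
$$
Conditioning also on $\tilde Y$ can only increase the $L^2$ norm of a conditional mean. Therefore $\mathcal Z(f)\le\mathbb E\,\mathcal Z(p^Y,p^{\tilde Y})\le2K\,J(f)$. ∎

### B.6. Proof of Corollary 4.2

The conditionals of $X+\sqrt a\,G$ lie in $\mathcal S(\kappa)$ with $\kappa=\kappa(K,a)$. By (1), the matched loss for this target is at most $\mathcal Z(f)$. Smoothing moves each law by at most $\sqrt{ad}$ in $W_2$. So if $\mathcal Z(f)\le de^{-L}$, Theorem 4.1 gives
$$
\mathbb E\,W_2^2(p^Y,q^Y)\le8ad+C(K,a)\,d\,(\log L/L)^3 .
$$
Choose $a$ small and then $L$ large.

On $\{0,1\}^d$, squared distance is Hamming distance. Couple $p^y$ and $q^y$ optimally, and let $h$ be the binary entropy function. The vector of disagreements has entropy at most $d\,h(W_2^2(p^y,q^y)/d)$, and this bounds the difference between the entropies of $q^y$ and $p^y$. Averaging and using concavity,
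$$
I(X;Y\mid f(Y))\le d\,h\big(\mathbb E\,W_2^2(p^Y,q^Y)/d\big).
$$
Decreasing $\delta$ completes the proof. ∎

## C. Constructions for Section 5

Let $\phi_s$ denote the density of $\mathcal N(0,sI)$.

### C.1. Proof of Proposition 5.1

Put $\omega=\sqrt{2L}$ and $a=1/(4\omega^2)$. Let $Y$ be uniform on $\{-1,1\}^d$, and set
$$
p^y(x)=\phi_1(x)\prod_{i=1}^d(1+ay_i\sin\omega x_i).
$$
The marginal of $X$ is $\mathcal N(0,I)$. The second derivative of $\log(1\pm a\sin\omega x)$ is at most $\frac13+\frac19<\frac12$ in absolute value. Hence $p^y\in\mathcal S(2)$.

All three quantities are additive over coordinates, so take $d=1$. After adding unit Gaussian noise, the density ratio at $\sigma$ is $1\pm ae^{-\omega^2/4}\sin(\omega\sigma/2)$. By (6), $|\mathbf v|\le e^{-\omega^2/4}$, so $\mathcal Z(f)\le e^{-L}$.

Next, $\mathbb E\sin^2(\omega G)=(1-e^{-2\omega^2})/2\ge0.43$. Pinsker's inequality gives
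$$
\mathrm{KL}(p^y\|\phi_1)\ge\tfrac12(0.43a)^2\ge\omega^{-4}/200 .
$$
The 1-Lipschitz test function $\omega^{-1}\sin\omega x$ gives
$$
W_2^2(p^y,\phi_1)\ge(0.43a/\omega)^2\ge\omega^{-6}/100 .
$$
Substitute $\omega^2=2L$. ∎

### C.2. Proof of Proposition 5.2

Part (i) follows by averaging (7) with $q=p^Y$.

Part (ii) applies the soft-covering argument (Wyner, 1975; Cuff, 2013) to the flux. Put
$$
I_s=\tfrac12\log(1+1/s),\quad\delta=\tfrac13(I_s-I_1)>0,\quad n=\lceil e^{d(I_1+2\delta)}\rceil,\quad\lambda=e^{d(I_1+\delta)} .
$$
Let $Y=(Y_1,\dots,Y_n)$ consist of independent standard Gaussian vectors. Let $X=Y_N$, where $N$ is an independent uniform index. Then $X\sim\mathcal N(0,I)$, and the chain rule gives
$$
I(X+\sqrt s\,G;Y)\ge dI_s-\log n\ge\delta d-\log2 .
$$

Define $\ell(x,\sigma)=\phi_1(\sigma-x)/\phi_2(\sigma)$ and $\Phi(x,\sigma)=(\sigma-2x)\,\ell(x,\sigma)$. The velocity between $p^Y$ and $\mathcal N(0,I)$ satisfies
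$$
\mathbb E\|\mathbf v\|=\int\mathbb E\Big\|\frac1n\sum_{i=1}^n\Phi(Y_i,\sigma)\Big\|\,\phi_2(\sigma)\,\mathrm d\sigma .
$$
By exchangeability, $\mathbb E\,\Phi(Y_1,\sigma)=0$. Split $\Phi$ according to whether $\ell\le\lambda$, and center both parts. Bound the first part by its variance and the second by twice its mean norm. With $X'$ an independent standard Gaussian, so that $\mathbb E\|X'-X\|^2=2d$, we get
$$
\mathbb E\|\mathbf v\|\le\sqrt{2d\lambda/n}+2\sqrt{2d\,\Pr\{\ell(X,X+X')>\lambda\}} .
$$

The variable $\log\ell(X,X+X')$ is a sum of $d$ i.i.d. sub-exponential variables with mean $I_1$. By Chernoff's bound and the choice of $n$, both terms are exponentially small in $d$. Finally, $\mathbb E\|\mathbf v\|^4\le\mathbb E\|X'-X\|^4\le12d^2$, so Hölder's inequality gives
$$
\mathcal Z(f)\le(\mathbb E\|\mathbf v\|)^{2/3}(12d^2)^{1/3}\le e^{-cd}
$$
for large $d$. ∎

### C.3. Proof of Proposition 5.3

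Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,36]$ and $0$ on $[49,\infty)$. On $\mathbb R^d\times\mathbb R^d$, let
$$
\Psi(x,u)=\chi\Big(\frac{\|x\|^2+\|u\|^2}{d}\Big)\,x\cdot u .
$$
There is a universal $\beta>0$ with $\beta\|\nabla\Psi\|\le\sqrt d$ and $\beta\|\nabla^2\Psi\|\le\frac12$ everywhere. Let $(\xi,U)$ have density proportional to $\exp(-\frac12\|x\|^2-\frac12\|u\|^2+\beta\Psi)$. This law is centered, and its potential has Hessian between $\frac12I$ and $\frac32I$.

With an independent $W\sim\mathcal N(0,250^2I)$, set
$$
X=W+\xi,\qquad Y=(W,U),\qquad f(Y)=W .
$$
Every $p^y$ belongs to $\mathcal S(2)\cap\mathrm{SLC}(2)$.

**The encoder loses information.** We have $\frac23d\le\mathbb E\|U\|^2\le2d$ and $\mathbb E\|(\xi,U)\|^2\le4d$. By concentration, $\|(\xi,U)\|\le6\sqrt d$ except with probability $e^{-4d}$. On that ball, $\nabla_x\Psi=u$. Integration by parts in $x$ therefore gives, for large $d$,
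$$
\mathbb E[\xi\cdot U]=\beta\,\mathbb E[U\cdot\nabla_x\Psi]=\beta\,\mathbb E\|U\|^2-o(d)\ge\beta d/2 .
$$
The law of $\xi$ is in $\mathrm{SLC}(2)$. By (2) and Cauchy–Schwarz,
$$
I(X;Y\mid f(Y))=I(\xi;U)\ge\frac14\,\mathbb E\|\mathbb E[\xi\mid U]\|^2\ge\frac{(\mathbb E[\xi\cdot U])^2}{4\,\mathbb E\|U\|^2}\ge\frac{\beta^2d}{32}.
$$

**The velocity is small far from $W$.** Let $e^{-V_0}$ and $e^{-V_1}$ be the densities of $\xi$ given $U=u$ and of $\xi$, respectively. Both are in $\mathrm{SLC}(2)$. Both satisfy $\|\nabla V_i(x)-x\|\le\sqrt d$, and $V_i(x)-\|x\|^2/2$ is constant on $\|x\|\ge7\sqrt d$.

At the midpoint $W+\sigma/2$, the velocity equals $\sigma-2\,\mathbb E_\pi x$, where
$$
\pi(x)\propto e^{-V_0(x)-V_1(\sigma-x)}
$$
belongs to $\mathrm{SLC}(1)$. The identity $\mathbb E_\pi[\nabla V_0(x)-\nabla V_1(\sigma-x)]=0$ shows that $\|\mathbf v\|^2\le4d$ for every $\sigma$.

Suppose that $\|\sigma\|\ge20\sqrt d$. On the ball $\|x-\sigma/2\|\le3\sqrt d$, the density $\pi$ is proportional to $e^{-\|x-\sigma/2\|^2}$. Thus $\sigma/2$ is its mode. Strong convexity and integration by parts give $\mathbb E_\pi\|x-\sigma/2\|^2\le d$, so the complement of the ball has mass at most $e^{-2d}$. By symmetry, the ball contributes nothing to $\mathbb E_\pi[x-\sigma/2]$. Cauchy–Schwarz now gives $\|\mathbf v\|^2\le4de^{-2d}$.

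**Independent midpoints are far from $W$.** The criterion $\mathcal Z^{\mathrm{ind}}$ evaluates the field at $\sigma=\xi+\xi^\circ-W+W^\circ$. Conditionally on everything except $W^\circ$, this vector has density at most $(2\pi\cdot250^2)^{-d/2}$. A ball of radius $20\sqrt d$ has volume at most $(2\pi e\cdot20^2)^{d/2}$. Hence
$$
\Pr\{\|\sigma\|<20\sqrt d\}\le(20\sqrt e/250)^d\le e^{-2d}.
$$
Adding the contributions of the two regions gives $\mathcal Z^{\mathrm{ind}}(f)\le8de^{-2d}$. ∎
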